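\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\W}{\mathbf{W}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Optimal inputs for Laplace deconvolution with long-memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
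\maketitle

\begin{abstract}
In applications of Laplace deconvolution the kernel is produced by an input that the experimenter can shape. We find the exact order of the smallest minimax $L^2$-risk attainable with a deterministic input of bounded height and dose. The setting is a Sobolev ball of known smoothness, a known minimum-phase instrument response of order at least one, equispaced data, and stationary Gaussian errors with a known memory parameter. If the function is wanted on the whole observation interval and the noise level is polynomially small, the best input improves on a plain bolus by exactly a factor $\log n$ in that level. A polynomial gain requires recording beyond the interval of interest, and we determine it for every length of the extra record. The optimal rate is attained by an explicit chirp built from a Coulomb wave function. Randomization and feedback improve it by at most a factor $n^{o(1)}$.\\

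{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62K05}
\end{abstract}

\section{Introduction.}

Suppose that a system with unknown impulse response $f$ is driven by an input $u$, and that one records
\be \label{model}
y_i=q(t_i)+\sigma\varepsilon_i,\qquad q=g*u*f,\qquad t_i=i\Delta_n,\quad \Delta_n=T_n/n,\quad i=1,\dots,n.
\ee
The functions $f$, $g$ and $u$ vanish on the negative half-line, and $g$ is the known response of the instrument. The task is to estimate $f$ on $[0,S_n]$, where $S_n\le T_n$. We call $\tau_n=T_n-S_n$ the {\it overrun}. The errors and the input are subject to the following conditions.

\medskip\noindent
{\bf Assumption A.1.} The sequence $(\varepsilon_i)$ is centered, stationary and Gaussian. For some $0<\alpha\le1$, its spectral density lies between two positive multiples of $|\xi|^{\alpha-1}$ on $[-\pi,\pi]$.

\noindent
{\bf Assumption A.2.} The input belongs to $\cU=\{u:\ 0\le u\le1,\ \int_0^\infty u\le1\}$.

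\medskip
Assumption {\bf A.1} covers independent errors ($\alpha=1$), and fractional Gaussian and invertible fractional ARIMA errors with long memory. Assumption {\bf A.2} limits the height and the dose of the input. Other fixed limits only change constants. In contrast enhanced imaging $u$ is the injection profile, and in fluorescence spectroscopy it is the excitation.

For a given $u$, model \eqref{model} is Laplace deconvolution with kernel $g*u$. It was studied by Dey et al.~(1998), Abramovich et al.~(2013), Vareschi~(2015) and Comte et al.~(2017) under independent errors. Benhaddou~(2017), our starting point, introduced long memory by requiring all eigenvalues of the error covariance matrix to be of order $n^{1-\alpha}$. No stationary sequence has this property when $\alpha<1$, since the smallest eigenvalue is at most $\Var(\varepsilon_1)$. We therefore use {\bf A.1}, which corresponds to the fractional noise of Wang~(1997) and Wishart~(2013).

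In these papers the kernel is given, and it determines the rate. This raises the question of how much can be gained by choosing it well. Long coded inputs are a classical way to deliver energy at high frequencies under a height limit (Klauder et al.~(1960)). Input design for systems with finitely many parameters goes back to Levin~(1960) and is surveyed by Mehra~(1974). Goldenshluger~(1998) gives nonparametric rates for discrete-time transfer functions. The closest design results known to us are those of Tu et al.~(2017), on finite impulse responses estimated from repeated runs with constrained inputs, and Ajjanagadde et al.~(2019), on near-optimal masks for circular convolution. Neither gives the optimal nonparametric rate for a single causal record.

The present paper determines that rate. Let $f$ have Sobolev smoothness $m$, let $g$ have order $r\ge1$ in the sense of {\bf A.3} below, and let $R_n(u)$ be the minimax risk in $L^2[0,S_n]$. Put $\delta_n=S_n\Delta_n^\alpha$. If $S_n\ge1$ and $\delta_n\le n^{-c}$ for some $c>0$, we prove that
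\be \label{main}
\inf_{u\in\cU}R_n(u)\asymp\min\left\{\left[\frac{\delta_n}{\log n}\right]^{\frac{2m}{2m+2r+2+\alpha}},\ \left[\frac{\delta_n}{\min(\tau_n,1)}\right]^{\frac{2m}{2m+2r+1+\alpha}}\right\}.
\ee
The plain bolus $u(t)=e^{-t}$ gives the first expression without the logarithm. So in the usual formulation, $\tau_n=0$, no code improves the exponent of the bolus, although the bolus is not rate-optimal. Any fixed positive overrun does improve the exponent. For $m=2$, $r=\alpha=1$ and fixed $S_n$, the three rates are $n^{-4/9}$, $(n\log n)^{-4/9}$ and $n^{-1/2}$. To our knowledge \eqref{main} is new for independent errors as well.

The main difficulty is the lower bound. A long code makes a typical localized perturbation of $f$ easy to detect, so the customary families of bumps do not give the right order. We show that, for {\it every} square integrable input, the resolution $h$ is limited by the energy delivered before a time of order $\tau_n+h\log(S_n/h)$. The proof extracts a least favorable direction from the estimator itself, using the fact that causal convolutions commute.

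Section 2 fixes the notation and the remaining conditions. Section 3 states the lower bounds, including one for random and feedback inputs. The input and the estimator are constructed in Section 4 and shown to be optimal in Section 5. All proofs are collected in Section 6.

\section{Preliminaries.}

We drop the index $n$ from $S,T,\tau,\Delta,\delta$. The norms of $L^2(\RR)$ and $L^2(I)$ are $\|\cdot\|$ and $\|\cdot\|_I$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. We write $\tilde b(s)=\int e^{-st}b(t)dt$ and $\widehat b(\omega)=\tilde b(i\omega)$. Positive constants $c,C$ may change from line to line, and never depend on $n,S,\tau,h,u$ or $f$.

\medskip\noindent
{\bf Assumption A.3.} $g\in L^1[0,\infty)$ and, for some $r\ge1$, $c\le|1+s|^r|\tilde g(s)|\le C$ whenever $\re s\ge0$.

\noindent
{\bf Assumption A.4.} For an integer $m\ge1$ and some $A>0$, $f$ belongs to the ball $\W^m(A)=\{f:\|f\|_m\le A\}$ of the Sobolev space $\W^m$ on $[0,\infty)$, where $\|f\|_m^2=\int_0^\infty(f^2+(f^{(m)})^2)$.

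\noindent
{\bf Assumption A.5.} $S\ge1$, $\tau\ge0$, and $\delta=S\Delta^\alpha\to0$.

\medskip
The kernel conditions of Abramovich et al.~(2013) and Benhaddou~(2017) imply {\bf A.3}. Indeed, under those conditions $\tilde g$ has no zeros in the closed right half-plane and $s^r\tilde g(s)\to g^{(r-1)}(0)\ne0$ there. The horizon may be fixed or growing, and $f$ need not vanish at the origin.

For large $n$, let $h_n$ be the unique solution in $(0,1/e)$ of
\be \label{hn}
h^{2m+2r+1+\alpha}E(h)=\delta,\qquad E(h)=\min\{1,\ \tau+h\log(S/h)\}.
\ee
On this interval $E$ is nondecreasing and $h\le E(h)\le1$. Hence $h_n\to0$ and $h_n\ge\delta^{1/5}\ge\Delta^{1/5}$.

Both the lower and the upper bounds use a continuous version of the maximally flat filters of Herrmann~(1971). Put $\varphi(\omega)=(\sin\omega/\omega)^2$ and, for integers $p\ge1$ and real $a>0$, define
$$
\widehat\kappa_p(\omega)=\Pr\{\mathrm{Bin}(2p-1,\varphi(\omega))\ge p\},\qquad \kappa_{p,a}(t)=a^{-1}\kappa_p(t/a).
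$$
Since $\widehat\kappa_p$ is a polynomial in $\varphi$ of degree $2p-1$ without constant term, $\kappa_p$ is a continuous function supported in $[-4p,4p]$. Let $\omega_*>0$ solve $\varphi(\omega_*)=1/2$. Chernoff's bound gives
\be \label{chern}
\big|\widehat\kappa_p-\II_{[-\omega_*,\omega_*]}\big|\le[4\varphi(1-\varphi)]^p .
\ee
As $\varphi\le\omega^{-2}$ and $1-\varphi\le\omega^2$, it follows that
\be \label{flat}
0\le\widehat\kappa_p(\omega)\le\min(1,2/|\omega|)^{2p},\qquad 1-\widehat\kappa_p(\omega)\le\min(1,2|\omega|)^{2p}.
\ee
In particular, $\int\widehat\kappa_p\le8$ and $\int\widehat\kappa_p^{\,2}\ge1/4$.

\section{Minimax lower bounds.}

For a deterministic input $u$, let
$$
R_n(u)=\inf_{\bar f}\sup_{f\in\W^m(A)}\EE\|\bar f-f\|^2_{[0,S]},
$$
where $\bar f$ ranges over all estimators. The lower bound rests on a deterministic statement about approximate inverses of causal convolutions. On $L^2[0,M]$, let $K_v\theta(t)=\int_0^tv(t-x)\theta(x)dx$, and let $P_x$ be multiplication by $\II_{[0,x]}$.

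\begin{lemma}\label{lem:core}
For every nonzero $\phi\in L^1[0,\infty)$ there are $\eta,c,C_0,N_0>0$ with the following property. If $M\ge N\ge N_0$, $v\in L^2[0,M]$, and a Hilbert--Schmidt operator $\cL$ satisfies $\|\cL K_v-P_NK_\phi\|\le\eta$, then
$$
\|\cL\|_{\HS}^2\int_0^{\min\{M,\,C_0(M-N+\log N)\}}|v|^2\ \ge\ cN .
$$
\end{lemma}

The operator $\cL$ need not be causal or time invariant. Even so, only the initial part of $v$ enters the bound.

\begin{theorem}\label{th:low}
Let {\bf A.1} and {\bf A.3}--{\bf A.5} hold. There are $C_0,h_0>0$, and for each $B>0$ there is $c>0$, such that for every $u\in L^2[0,T]$ and $\Delta\le h\le h_0$,
\be \label{energy}
h^{2m+2r+1+\alpha}\int_0^{\min\{T,\,C_0(\tau+h\log(S/h))\}}u^2\le B\delta\qquad\Longrightarrow\qquad R_n(u)\ge ch^{2m}.
\ee
In particular, $\inf_{u\in\cU}R_n(u)\ge ch_n^{2m}$ for all large $n$.
\end{theorem}

The unfavorable functions in Theorem \ref{th:low} depend on $u$, so one might hope to evade them by choosing $u$ at random or during the experiment. Call an input {\it sequential} if all its realizations lie in $\cU$ and its restriction to $(t_{i-1},t_i]$ is a measurable function of $y_1,\dots,y_{i-1}$ and a random seed. The seed is independent of the errors and known to the statistician. Let $R_n^{\rm seq}$ be the infimum of the maximal risk over all sequential inputs and all estimators.

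\begin{theorem}\label{th:seq}
Let {\bf A.1}--{\bf A.5} hold. For every $\gamma>0$ there is $c>0$ such that $R_n^{\rm seq}\ge cn^{-\gamma}h_n^{2m}$ for all large $n$.
\end{theorem}

\section{Input design and estimation algorithm.}

We need an input whose transform is large at the frequencies to be resolved and has no zeros in the right half-plane. In the spirit of the gain--phase relations of Bode~(1945), we obtain the required dispersion by attenuating the higher frequencies.

\medskip\noindent\underline{\bf The input.} Let $F_\nu$ be the solution of
\be \label{ode}
F''(x)+(1-\nu/x)F(x)=0,\qquad F(0)=0,\quad F'(0)=e^{-\pi\nu/2}.
\ee
It is a multiple of the regular Coulomb wave function of order zero. Put
$$
Z_\nu(x)=\int_0^xF_\nu,\qquad b_\nu=Z_\nu+2\beta F_\nu+\beta^2F_\nu',\qquad \beta=c_*\nu^{1/4}.
$$

\begin{lemma}\label{lem:chirp}
There are absolute constants $c_*,C_*>0$ such that, for $\nu\ge125$, one has $0\le b_\nu\le C_*$ and
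\be \label{btilde}
\tilde b_\nu(z)=\frac{(1+\beta z)^2}{z(1+z^2)}\,e^{-\nu\arctan z},\qquad\re z>0.
\ee
\end{lemma}

Take $h=h_n$ and $\nu=E(h)/(200h)$. Then $\nu\to\infty$ and $\nu h\le1$, so for large $n$ the chirp
\be \label{input}
u_n(t)=C_*^{-1}e^{-t/(\nu h)}\,b_\nu(t/h)
\ee
belongs to $\cU$.

\medskip\noindent\underline{\bf The estimator.} Let $p_0=m+\lceil r\rceil$ and $p_1=p_0+\lceil2\nu\rceil$. For $p\in\{p_0,p_1\}$ define
$$
k_p=\kappa_{p,8h},\qquad \widehat w_p=\widehat k_p/(\widehat g\,\widehat u_n).
$$
We shall see that $w_p\in L^2(\RR)$ vanishes to the left of $-32ph$. The filter $w_{p_1}$ amplifies the noise little, but it needs data far ahead. Near the end of the record we replace it by $w_{p_0}$. Thus, with $S'=S-32p_0h$, put $p(t)=p_1$ for $t\le T-32p_1h$ and $p(t)=p_0$ otherwise. Let $Y=\sum_iy_i\II_{(t_{i-1},t_i]}$ and
$$
f_n^\circ(t)=(w_{p(t)}*Y)(t),\qquad(\cA f)(t)=(k_{p(t)}*f)(t),\qquad0\le t\le S'.
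$$
The pilot $f_n^\circ$ estimates $\cA f$. The final estimator, which is linear in the data, corrects it at both boundaries:
\be \label{est}
\bar f_n=\mathop{\rm argmin}_{f\in\W^m}\left\{\|f_n^\circ-\cA f\|^2_{[0,S']}+h^{2m}\|f\|_m^2\right\}.
\ee

\section{Convergence rates and optimality.}

The error of \eqref{est} is governed by the stability of $\cA$ and by the error of the pilot.

\begin{lemma}\label{lem:stab}
For large $n$, every $f\in\W^m$ satisfies $\|f\|_{[0,S]}\le C\|\cA f\|_{[0,S']}+Ch^m\|f\|_m$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
Under {\bf A.1}--{\bf A.5}, with the input \eqref{input} and for large $n$,
$$
\sup_{f\in\W^m(A)}\EE\|f_n^\circ-\cA f\|^2_{[0,S']}\le\frac{C\delta}{h^{2r+1+\alpha}E(h)}.
$$
\end{lemma}

Equation \eqref{hn} balances these two contributions, and this leads to the main result.

\begin{theorem}\label{th:up}
Let {\bf A.1}--{\bf A.5} hold. As $n\to\infty$,
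\be \label{rate}
\inf_{u\in\cU}R_n(u)\asymp h_n^{2m},
\ee
and this rate is attained by the input \eqref{input} with the estimator \eqref{est}. If $\delta\le n^{-c}$ for some $c>0$, then \eqref{rate} takes the form \eqref{main}. For the bolus $u(t)=e^{-t}$, whatever the overrun,
\be \label{bolus}
R_n(u)\asymp\delta^{\frac{2m}{2m+2r+2+\alpha}} .
\ee
\end{theorem}

\begin{remark}{\rm
{\bf (i)} In \eqref{main}, an overrun has no effect on the rate until it exceeds the order $h_n\log n$. From there on, the noise level is divided by $\tau$, until the dose runs out at $\tau\asymp1$.\\
{\bf (ii)} The bolus gives a kernel of order $r+1$. For $\alpha=1$ and $\tau=0$, \eqref{bolus} is the rate of Abramovich et al.~(2013). For $\alpha<1$ it is faster than the rate obtained under the eigenvalue condition of Benhaddou~(2017).\\
{\bf (iii)} On--off inputs also attain \eqref{rate}. Divide time into short cells, and replace $u_n$ on each cell by a pulse of height one with the same integral. The functions $g*f$, $f\in\W^m(A)$, are uniformly bounded and equicontinuous. Hence, as the cells shrink with $n$ fixed, the values $q(t_i)$ and the risk of \eqref{est} converge uniformly in $f$.\\
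{\bf (iv)} The input and the estimator depend on $m$ and $\alpha$, and we make no claim of adaptivity. For sequential inputs, Theorems \ref{th:seq} and \ref{th:up} leave a factor $n^{o(1)}$ undetermined.
}\end{remark}

\section{Proofs.}

We begin with two auxiliary lemmas. Let $\Sigma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$.

\begin{lemma}\label{lem:noise}
{\rm(a)} If $q$ is absolutely continuous, $q(0)=0$, $x=(q(t_i))_{i\le n}$ and $h\ge\Delta$, then
$$
x^\top\Sigma^{-1}x\le C\Delta^{-\alpha}h^{\alpha-1}\big(\|q\|^2_{[0,T]}+h^2\|q'\|^2_{[0,T]}\big).
$$
{\rm(b)} For real $w\in L^2(\RR)$,
$$
\Var\Big(\sum_{i=1}^n\varepsilon_i\int_{t_{i-1}}^{t_i}w\Big)\le C\int|\widehat w(\omega)|^2\big(\Delta^\alpha|\omega|^{\alpha-1}+\Delta\big)d\omega .
$$
\end{lemma}

\noindent{\bf Proof.} (a) Extend $x$ by reflection about the index $n$, and by zero outside $\{1,\dots,2n-1\}$. Let $\widehat x$ be the Fourier series of the extension. Since $x^\top\Sigma^{-1}x=\sup_a(a^\top x)^2/a^\top\Sigma a$, Parseval's identity and the Cauchy--Schwarz inequality bound it by $C\int_{-\pi}^\pi|\widehat x|^2|\xi|^{1-\alpha}d\xi$. With $\ell=h/\Delta$ one has $|\xi|^{1-\alpha}\le\ell^{\alpha-1}(1+\ell^2\xi^2)$. Hence
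$$
x^\top\Sigma^{-1}x\le C\ell^{\alpha-1}\sum_{i=1}^n\big[x_i^2+\ell^2(x_i-x_{i-1})^2\big].
$$
Now use $\sum x_i^2\le2\Delta^{-1}\|q\|_{[0,T]}^2+2\Delta\|q'\|_{[0,T]}^2$ and $\sum(x_i-x_{i-1})^2\le\Delta\|q'\|_{[0,T]}^2$.

(b) On the Fourier side, multiplication by $\II_{[0,T]}$ is a combination of two modulated Hilbert transforms. The Hilbert transform is bounded on $L^2(|\omega|^{\alpha-1}d\omega)$ (Hunt et al.~(1973)). So we may assume that $w$ is supported in $[0,T]$. By Poisson summation, the Fourier series of the cell integrals is
$$
\sum_{j\in\mathbb Z}\widehat w(\xi_j/\Delta)\,\frac{1-e^{-i\xi_j}}{i\xi_j},\qquad\xi_j=\xi+2\pi j .
$$
For $|\xi|\le\pi$ its squared modulus is at most $2|\widehat w(\xi/\Delta)|^2+C\xi^2\sum_{j\ne0}|\widehat w(\xi_j/\Delta)|^2$. Integrate against $|\xi|^{\alpha-1}$. $\Box$

\medskip
Next we rescale the problem. Fix $\Delta\le h\le1$, and put $M=T/h$, $N=S/h$ and $v(x)=u(hx)$. Let $\phi\in L^1[0,\infty)$ have the transform $\tilde\phi(s)=s^J(1+s)^{-J-m}$, where $J=\lceil r\rceil+1$. For $\theta\in L^2[0,M]$ define
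$$
f_\theta(t)=\tfrac12Ah^{m-1/2}(\phi*\theta)(t/h).
$$
Both $|\widehat\phi|$ and $|\omega^m\widehat\phi|$ are at most one, so $f_\theta\in\W^m(A)$ if $\|\theta\|\le1$. Estimating $f_\theta$ on $[0,S]$ amounts to estimating $P_NK_\phi\theta$, with the loss multiplied by $A^2h^{2m}/4$.

Let $q=g*u*f_\theta$ and $\cG_u\theta=\sigma^{-1}\Sigma^{-1/2}(q(t_i))_{i\le n}$. The functions $q$ and $hq'$ arise from $\frac12Ah^{m+1/2}(v*\theta)(t/h)$ through the causal filters $\tilde g(s)\tilde\phi(hs)$ and $hs\tilde g(s)\tilde\phi(hs)$. By {\bf A.3}, both are bounded by $Ch^r$ on the imaginary axis. Causality and Lemma \ref{lem:noise}(a) now give
\be \label{info}
\|\cG_u\theta\|^2\le\lambda\|K_v\theta\|^2,\qquad\lambda=C\Delta^{-\alpha}h^{2m+2r+1+\alpha}.
\ee
For a nonnegative trace class operator $Q$ on $L^2[0,M]$, let
\be \label{bayes}
\cB_u(Q)=\inf_{\cM:\,\RR^n\to L^2[0,M]}\Big\{\|(\cM\cG_u-P_NK_\phi)Q^{1/2}\|_{\HS}^2+\|\cM\|_{\HS}^2\Big\},
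\ee
the infimum being over linear maps. This is the trace of the posterior covariance of $P_NK_\phi\theta$ under the prior $\mathcal N(0,Q)$. The passage from such priors to the minimax risk is standard for fixed designs; see Juditsky and Nemirovski~(2018).

\begin{lemma}\label{lem:bayes}
Suppose that $\tr Q\le1$ and that $\cB_u(Q)\ge\rho>0$ for every realization $u$ of a deterministic or sequential input. Then, with this input, every estimator has maximal risk at least $c\rho^2h^{2m}$.
\end{lemma}

\noindent{\bf Proof.} Taking $\cM=0$ shows that $\rho\le1$. Let $\theta\sim\mathcal N(0,\epsilon Q)$ with $\epsilon=\rho/24$. Given $\theta$ and the seed, $q(t_i)$ is a function of $y_1,\dots,y_{i-1}$. So the likelihood of $\theta$ is the same as if the realized input had been fixed in advance. The Bayes risk for $P_NK_\phi\theta$ is therefore $\EE\,\cB_u(\epsilon Q)\ge\epsilon\rho$.

Projecting an estimator onto the unit ball does not increase its risk for $\|\theta\|\le1$. After this projection, the event $\|\theta\|>1$ contributes at most $4\EE\|\theta\|^4\le12\epsilon^2$ to its average risk. Hence its maximal risk over $\|\theta\|\le1$ is at least $\epsilon\rho-12\epsilon^2=\rho^2/48$. $\Box$

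\bigskip\noindent{\bf Proof of Lemma \ref{lem:core}.} We work with complex functions. Choose $\omega_0$ with $\widehat\phi(\omega_0)\ne0$. After conjugating all operators with multiplication by $e^{i\omega_0t}$, and dividing $\phi$ and $\cL$ by $\widehat\phi(\omega_0)$, we may assume that $\widehat\phi(0)=1$. We then take $\eta=10^{-3}$ and write $\Lambda=\|\cL\|_{\HS}$.

\smallskip
{\it Step 1. A bound by the total energy.} Let $\theta_j$ be the $L^2$-normalized indicators of $\lfloor N/d\rfloor$ disjoint subintervals of $[0,N]$ of length $d$. For a large fixed $d$, the number $\langle K_\phi\theta_j,\theta_j\rangle=\int_0^d(1-x/d)\phi(x)dx$ is within $1/4$ of one. Hence
$$
1/2\le|\langle\cL K_v\theta_j,\theta_j\rangle|\le\sqrt d\,\|v\|_{[0,M]}\|\cL^*\theta_j\| .
$$
Squaring and summing gives $\Lambda^2\|v\|^2_{[0,M]}\ge cN$.

By \eqref{flat} and the continuity of $\widehat\phi$, we can fix $a\ge1$ such that $|1-\widehat\phi(\omega)|\,\widehat\kappa_p(a\omega)\le\eta$ for all $p$ and $\omega$. Put
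$$
p=\lceil\log N\rceil,\qquad\ell=M-N+128ap,\qquad P=P_{M-\ell}.
$$
Choose $C_0$ so that $12\ell\le C_0(M-N+\log N)$. If $M<12\ell$, the bound just obtained proves the lemma. From now on $M\ge12\ell$.

\smallskip
{\it Step 2. Moving the error to the end of the record.} Let $\psi$ be the translate of $\kappa_{p,16a}$ supported in $[0,128ap]\subset[0,\ell]$. Then
\be \label{psi}
|\widehat\psi|\le1,\qquad\|\psi\|^2\ge c,\qquad(2\pi)^{-1}\textstyle\int|\widehat\psi|\le32\|\psi\|^2 .
\ee
Considering $a|\omega|\le1/4$ and $a|\omega|>1/4$ separately in \eqref{flat}, we also find $(1-\widehat\kappa_p(a\omega))|\widehat\psi(\omega)|\le4^{-p}\le1/N$. Split
$$
1-\widehat\phi=(1-\widehat\phi)\,\widehat\kappa_p(a\,\cdot)+(1-\widehat\phi)\big(1-\widehat\kappa_p(a\,\cdot)\big).
$$
The first multiplier is bounded by $\eta$. Its kernel is supported in $[-\ell,\infty)$, so its output on $[0,M-\ell]$ does not depend on values of its argument beyond $M$. Therefore
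$$
P(I-K_\phi)K_\psi=\cE_1K_\psi+\cR,\qquad\|\cE_1\|\le\eta,\quad\|\cR\|\le C/N .
$$
Together with the hypothesis, this gives $PK_\psi=P\cL K_vK_\psi+\cE K_\psi+\cR$ with $\|\cE\|\le2\eta$. Move $\cE PK_\psi$ to the left side and apply $(I-\cE)^{-1}$. Since $M/\ell\le N$, we obtain for $N\ge N_0$
\be \label{ident}
PK_\psi=\cL'K_vK_\psi+\cE'(I-P)K_\psi+\cR',
\ee
$$
\|\cL'\|_{\HS}\le2\Lambda,\qquad\|\cE'\|\le4\eta,\qquad\|\cR'\|\le\eta\sqrt{\ell/M}.
$$
As $K_\psi$ is Hilbert--Schmidt, so is every term of \eqref{ident}.

\smallskip
{\it Step 3. A time invariant inverse.} For a Hilbert--Schmidt operator $X$, with kernel $X(t,x)$ extended by zero, define
$$
(\cD X)(x)=\frac1\ell\int_{M-2\ell}^{M-\ell}X(t,t-x)\,dt .
$$
This average has three properties.

(a) $\cD X$ is supported in $[-2\ell,M]$, and $\|\cD X\|^2\le\|X\|^2_{\HS}/\ell$ by the Cauchy--Schwarz inequality.

(b) For $b\in L^2[0,\infty)$, one has $\cD(XK_b)=(\cD X)*b$ on $(-\infty,M-2\ell]$. Indeed, in this range $t-x\ge0$, so $(XK_b)(t,t-x)=\int X(t,t-y)b(x-y)dy$.

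(c) $\widehat{\cD X}(\omega)=\ell^{-1}\langle Xe^{i\omega\cdot},e^{i\omega\cdot}\II_{[M-2\ell,M-\ell]}\rangle$. So if $X\theta$ depends only on the restriction of $\theta$ to an interval of length $\ell'$, then $|\widehat{\cD X}|\le\|X\|\sqrt{\ell'/\ell}$.

Put $w=\cD\cL'$ and apply $\cD$ to \eqref{ident}. The left side becomes $\psi$ on $(-\infty,M-2\ell]$. Property (c) applies to the last two terms with $\ell'=2\ell$ and $\ell'=M$. We conclude that
\be \label{inv}
w*\psi*v=\psi-\zeta\quad\mbox{on }(-\infty,M-2\ell],\qquad|\widehat\zeta|\le7\eta,\qquad\|w\|\le2\Lambda/\sqrt\ell,
\ee
where $w$ and $\zeta$ vanish to the left of $-2\ell$. Define the causal functions $z_0=w(\cdot-2\ell)$ and $z=\psi*z_0$.

\smallskip
{\it Step 4. The inverse is large near the origin.} By \eqref{psi} and \eqref{inv},
$$
|\langle w*\psi*v,\psi\rangle|\ge(1-224\eta)\|\psi\|^2\ge c .
$$
This inner product involves $w*\psi$ only on $[-2\ell,\ell]$, and $v$ only on $[0,3\ell]$. Restrict both functions accordingly, and use Plancherel's identity with $|\widehat\psi|\le1$. This yields
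\be \label{large}
\|z\|_{[0,3\ell]}\,\|v\|_{[0,3\ell]}\ge c .
\ee

{\it Step 5. The left inverse is also a right inverse.} By \eqref{inv}, $K_vK_z$ is the compression to $[0,M]$ of convolution with $(\psi-\zeta)(\cdot-2\ell)$. Hence $\|K_vK_z\|\le2$. Also, $K_z=K_\psi K_{z_0}$ and $\|K_{z_0}\|_{\HS}\le2\Lambda\sqrt{M/\ell}$. Let
$$
H(x)=\Big(\int_0^x(x-y)|z(y)|^2dy\Big)^{1/2}.
$$
For $\ell\le x\le M$ one has $\|K_z(I-P_{M-x})\|_{\HS}=H(x)$ and $\|PK_z(I-P_{M-x})\|_{\HS}=H(x-\ell)$. Multiplying \eqref{ident} on the right by $K_{z_0}(I-P_{M-x})$, we get
$$
H(x-\ell)\le4\Lambda+4\eta H(x)+2\eta\Lambda\le5\Lambda+H(x)/2 .
$$
Start from $H(M)\le2\Lambda\sqrt{M/\ell}$ and iterate $j=\lfloor M/(2\ell)\rfloor$ times. Since $H$ is nondecreasing,
$$
H(M/2)\le10\Lambda+2^{1-j}\sqrt{2j+2}\,\Lambda\le12\Lambda .
$$
On the other hand, $H(M/2)^2\ge(M/4)\|z\|^2_{[0,3\ell]}$. With \eqref{large}, this gives $\Lambda^2\|v\|^2_{[0,3\ell]}\ge cM$. $\Box$

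\bigskip\noindent{\bf Proof of Theorem \ref{th:low}.} Take $h_0=\min(1/e,1/N_0)$. By \eqref{info}, $\cG_u=\sqrt\lambda\,\mathcal CK_v$ for some contraction $\mathcal C$. Suppose that $\|\cM\cG_u-P_NK_\phi\|\le\eta$. Apply Lemma \ref{lem:core} to $\cL=\sqrt\lambda\,\cM\mathcal C$. The condition in \eqref{energy} says that $\lambda$ times the integral in that lemma is at most $CBN$, so $\|\cM\|^2_{\HS}\ge c/B$. Consequently
$$
\inf_{\cM}\big\{\|\cM\cG_u-P_NK_\phi\|^2+\|\cM\|_{\HS}^2\big\}\ge2\rho,\qquad2\rho:=\min(\eta^2,c/B).
$$
The expression in braces is the supremum of the objective in \eqref{bayes} over $Q\ge0$ with $\tr Q\le1$. That objective is affine in $Q$, and convex and weakly lower semicontinuous in $\cM$. Since $\cM=0$ gives a value of at most one, all infima may be restricted to the weakly compact ball $\|\cM\|_{\HS}\le1$. Under these conditions the minimax theorem of Fan~(1953) allows us to interchange the infimum and the supremum. So $\cB_u(Q)\ge\rho$ for some $Q$, and Lemma \ref{lem:bayes} proves \eqref{energy}.

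For $u\in\cU$, the integral in \eqref{energy} is at most $CE(h)$. The last assertion follows on taking $h=h_n$. $\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{th:seq}.} We construct one prior that is unfavorable for all $u\in\cU$. The argument bounds the information gained in the last part of the record, and is related to the identity of Duncan~(1970).

Fix $0<\gamma\le1/10$, and put $h=\Delta^{3\gamma}h_n$ and $k=M-N=\tau/h$. For large $n$ we have $h\ge\Delta$ and $N\le\Delta^{-2}$, and $N\to\infty$. By \eqref{hn}, $h^{2m+2r+1+\alpha}E(h)\le\Delta^{15\gamma}\delta$. Hence, for large $n$,
\be \label{small}
\lambda\min(k+1,1/h)\le N^{1-7\gamma}.
\ee
Also $|v|\le1$ and $\|v\|^2\le1/h$. We shall find $Q$ with $\tr Q\le1$ and $\inf_{u\in\cU}\cB_u(Q)\ge c$. Lemma \ref{lem:bayes} then gives $R_n^{\rm seq}\ge c\Delta^{6m\gamma}h_n^{2m}$. This suffices, because $\Delta\ge1/n$ and $\gamma$ is arbitrarily small. We may work with complex $Q$ and $\cM$. Indeed, for real $\cM$ the objective in \eqref{bayes} does not change when $Q$ is replaced by its real part.

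\smallskip
{\it Step 1. The prior.} Let $|\widehat\phi|$ attain its maximum $\phi_*$ at $\omega_0$. Fix $a$ so large that $|\widehat\phi|^2\ge(1-\gamma/2)\phi_*^2$ on the band $a|\omega-\omega_0|\le\omega_*$. Put
$$
d_0=\omega_*/(\pi a),\qquad p=\lceil\log^2N\rceil,\qquad\ell=8ap.
$$
Let $\psi$ be the translate of $e^{i\omega_0x}\kappa_{p,a}(x)$ supported in $[0,\ell]$. By \eqref{chern}, $\|\psi\|^2\to d_0$. Moreover $\liminf\|\phi*\psi\|^2_{[0,2\ell]}\ge(1-\gamma/2)\phi_*^2d_0$, because $\int_\ell^\infty|\phi|\to0$.

Let $\mu\ge0$ be a bounded weight on $[0,M]$ of total mass $\Pi$, of which only $o(\Pi)$ lies in $[N-2\ell,M]$. It is specified below. Identifying $\mu$ with a multiplication operator, set
$$
Q=\frac{K_\psi\mu K_\psi^*}{\Pi\|\psi\|^2},\qquad X=\Big(\frac{\lambda}{\Pi\|\psi\|^2}\Big)^{1/2}K_vK_\psi\sqrt\mu,\qquad\cR=X^*X(I+X^*X)^{-1}.
$$
Then $\tr Q\le1$. Put $V=P_NK_\phi K_\psi\sqrt\mu$. The formula for a Gaussian posterior covariance and \eqref{info} give, for large $n$,
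$$
\Pi\|\psi\|^2\,\cB_u(Q)\ge\tr\big[V(I-\cR)V^*\big]\ge\phi_*^2\big[(1-\gamma)d_0\Pi-\tr(\mu\cR)\big].
$$
It remains to choose $\mu$, independently of $u$, so that
\be \label{goal}
\tr(\mu\cR)\le(1-2\gamma)d_0\Pi .
\ee

{\it Step 2. Long overrun.} Suppose that $k\ge\min(N^{1-\gamma},1/h)$. Since $1/h\le N$, we have $1/h\le N^\gamma\min(k,1/h)$. Take $\mu=\II_{[0,N]}$, so that $\Pi=N$. By \eqref{small}, $\tr(\mu\cR)\le\|X\|_{\HS}^2\le C\lambda/h=o(N)$, and \eqref{goal} holds.

\smallskip
{\it Step 3. Short overrun.} Otherwise take
$$
b=k+\ell^2,\qquad\mu(x)=\frac1{M-x+b/\gamma},\qquad\Pi=\log(1+\gamma M/b).
$$
Then $\Pi\to\infty$ and $e^\Pi\le N$, while the mass of $[N-2\ell,M]$ is at most $\gamma$. Let $\mu_-(x)=\mu(x-b)\II(x\ge b)$, and note that $1-\mu_-/\mu\ge b\mu/(1+\gamma)$.

Let $X_-$ be $X$ with $\sqrt\mu$ replaced by $\sqrt{\mu_-}$ and the scalar factor unchanged. By causality and time invariance, $X_-$ has the same singular values as $P_{M-b}X$. Put $X_1=(I-P_{M-b})X$. The function $G\mapsto\log\det(I+G)$ is concave and subadditive on nonnegative trace class operators. Using these two properties in turn,
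\begin{align}
\frac{b}{1+\gamma}\tr(\mu\cR)\le\tr\big[(1-\mu_-/\mu)\cR\big]
&\le\log\det(I+XX^*)-\log\det(I+X_-X_-^*)\nonumber\\
&\le\log\det(I+X_1^*X_1).\label{shift}
\end{align}

We bound the size and the effective rank of $X_1$. By causality, $\int_0^y|v*\psi|^2\le y$ for all $y$. Hence $\int_0^M|v*\psi(y)|^2(y+b/\gamma)^{-1}dy\le\Pi$, which gives $\|X_1\|^2_{\HS}\le C\lambda b$.

Since $K_v$ and $K_\psi$ commute, $X_1$ is $(I-P_{M-b})K_\psi$ times an operator of norm at most $CN^2$. The first factor is a compression of circular convolution with $\psi$ on $[M-b-\ell,M]$, whose eigenvalues are $\widehat\psi(2\pi j/(b+\ell))$. For large $n$, at most $d=(1+\gamma)d_0b$ of these frequencies satisfy $a|\omega-\omega_0|\le(1+\gamma/2)\omega_*$. By \eqref{chern}, the squared moduli of the other eigenvalues sum to at most $Cbe^{-cp}$, which is smaller than any power of $1/N$. So $X_1$ is within $o(1)$, in Hilbert--Schmidt norm, of an operator of rank at most $d$. Jensen's inequality gives
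$$
\log\det(I+X_1^*X_1)\le d\log(1+C\lambda)+1 .
$$
Finally, $k<1/h$ and $b\le(k+1)\ell^2$. So \eqref{small} implies $C\lambda\le e^\Pi N^{-6\gamma}\le e^{(1-6\gamma)\Pi}$ for large $n$. By \eqref{shift},
$$
\tr(\mu\cR)\le(1+\gamma)^2(1-6\gamma)d_0\Pi+C\le(1-4\gamma)d_0\Pi+C,
$$
and \eqref{goal} follows. $\Box$

\bigskip\noindent{\bf Proof of Lemma \ref{lem:chirp}.} We omit the index $\nu$. By \eqref{ode}, $F$ is positive, increasing and convex on $(0,\nu]$. On $[\nu,\infty)$ the function $(F')^2+(1-\nu/x)F^2$ is nondecreasing, since its derivative is $\nu F^2/x^2$.

The regular Coulomb wave function $G$ with parameter $\nu/2$ solves the same equation as $F$. It satisfies $G(0)=0$, $G'(0)^2=\pi\nu/(e^{\pi\nu}-1)$, and $G^2+(G')^2\to1$ at infinity (Abramowitz and Stegun~(1964), Chapter 14). Hence the nondecreasing function above tends to $(1-e^{-\pi\nu})/(\pi\nu)$, and
\be \label{Fprime}
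\sup|F'|\le(\pi\nu)^{-1/2}.
\ee
Taking Laplace transforms in $xF''+xF=\nu F$ gives $-((1+z^2)\tilde F)'=\nu\tilde F$. As $z^2\tilde F(z)\to F'(0)$ when $z\to+\infty$, it follows that $\tilde F(z)=e^{-\nu\arctan z}/(1+z^2)$. This proves \eqref{btilde}.

Next we show that
\be \label{Z}
0\le Z\le C\ \mbox{ on }[0,\infty),\qquad Z\ge c\ \mbox{ on }[\nu,\infty).
\ee
Let $x_1<x_2<\cdots$ be the positive zeros of $F$, so that $x_1>\nu$. For $x\ge\nu+\nu^{1/3}$ one has $1-\nu/x\ge\nu^{-2/3}/2$. Sturm's comparison theorem therefore gives $x_2\le\nu+10\nu^{1/3}$.

We compare neighboring arches of $F$ by Sturm's reflection argument. The functions $G_\pm(t)=|F(x_j\pm t)|$ have the same value and slope at $t=0+$. While both are positive, $(G_+'G_--G_+G_-')'\le0$, because $1-\nu/x$ is increasing. Thus $G_+\le G_-$ up to $t=x_{j+1}-x_j$. The areas of the arches consequently decrease, so $0\le Z\le Z(x_1)$ everywhere and $Z\ge Z(x_2)$ on $[x_1,\infty)$. The case $j=1$ also gives $Z(x_2)\ge Z(2x_1-x_2)$. With $x_-=\nu-10\nu^{1/3}$, we conclude that $Z\ge Z(x_-)$ on $[\nu,\infty)$.

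On $[-11,11]$ the function $\Phi(y)=F(\nu+\nu^{1/3}y)$ satisfies $|\Phi''|\le22|\Phi|$. By convexity, $\Phi(-11)+\Phi'(-11)/2\le\int_{-11}^{-10}\Phi$, and both terms on the left are positive. Gronwall's inequality gives $\sup|\Phi|\le C\int_{-11}^{-10}\Phi$, and so $Z(x_1)\le CZ(x_-)$. Since $z\tilde Z(z)=\tilde F(z)\to1$ as $z\downarrow0$, we also have $Z(x_-)\le1\le Z(x_1)$. This proves \eqref{Z}.

Landau's inequality $\sup|Z'|^2\le4\sup|Z|\sup|Z''|$ now gives $|F|\le C\nu^{-1/4}$. With \eqref{Fprime}, this yields $|2\beta F+\beta^2F'|\le C(c_*+c_*^2)$. For small $c_*$, it follows from \eqref{Z} that $b_\nu\le C_*$ everywhere and $b_\nu\ge0$ on $[\nu,\infty)$. On $[0,\nu]$ all three terms of $b_\nu$ are nonnegative. $\Box$

\bigskip\noindent{\bf Proof of Lemma \ref{lem:stab}.} By \eqref{flat}, $|1-\widehat k_p(\omega)|\le\min(1,16h|\omega|)^m$ for both values of $p$. Let $\ell=Bh$, where $B\ge1$ is a constant to be chosen, and put $D=\|f\|_{[0,\ell]}+\ell^m\|f\|_m$. The interpolation inequality on an interval gives $\ell^j\|f^{(j)}\|_{[0,\ell]}\le CD$ for $j\le m$, with $C$ independent of $B$.

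Take a smooth $\chi$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Write $f=f_1+f_2$ with $f_1=\chi(\cdot/\ell)f$. The function $f_2$ has $m$ derivatives in $L^2(\RR)$, and $\|f_2^{(m)}\|\le C\ell^{-m}D$. Therefore $\|f_2-k_p*f_2\|\le CB^{-m}D$. The total variation of $f_1$, including its jump at zero, is at most $C\ell^{-1/2}D$. Hence $|\widehat f_1(\omega)|\le C\ell^{-1/2}D/|\omega|$ and $\|f_1-k_p*f_1\|\le CB^{-1/2}D$.

For large $B$ we obtain $\|f-\cA f\|_{[0,S']}\le D/2$. Since $\ell\le S'$ for large $n$,
$$
\|f\|_{[0,S']}\le2\|\cA f\|_{[0,S']}+Ch^m\|f\|_m .
$$
On $[2S'-S,S]$, the function $f$ is within $Ch^m\|f\|_m$ in $L^2$ of a polynomial of degree less than $m$. The norms of such a polynomial on the two halves of this interval are comparable. This extends the bound to $[0,S]$. $\Box$

\bigskip\noindent{\bf Proof of Lemma \ref{lem:pilot}.} We have $\tilde u_n(s)=C_*^{-1}h\,\tilde b_\nu(z)$ with $z=hs+1/\nu$. For $\re z>0$ one has $0<\re\arctan z<\pi/2$ and $|1+\beta z|^2\ge1+\beta^2|z|^2$. Also $\beta\ge1$ for large $n$. Put $\Gamma=h^{-2r-2}/\nu$. By \eqref{btilde} and {\bf A.3},
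\be \label{allfreq}
|\tilde g\tilde u_n(s)|^{-2}\le C\Gamma e^{4\nu}(1+h|s|)^{2r+2},\qquad\re s\ge0 .
\ee
If $s=i\omega$ and $h|\omega|\le1/2$, then $\re\arctan z\le2/\nu$, so
\be \label{inband}
|\widehat g\,\widehat u_n(\omega)|^{-2}\le\frac{C(1+\omega^2)^r|z|^2}{h^2(1+\beta^2|z|^2)^2}\le C\Gamma .
\ee
To check the last inequality for $|\omega|\ge1$, bound the middle expression by $C|\omega|^{2r-2}/(h^4\nu)$ and use $r\ge1$. For $|\omega|\le1$, bound it by $C/(h\nu)^2$, using $h\le1/\nu$.

The causal translate $k_p(\cdot-32ph)$ has $\lceil r\rceil+1$ derivatives in $L^2(\RR)$. By \eqref{allfreq}, its Laplace transform divided by $\tilde g\tilde u_n$ belongs to the Hardy space $H^2$ of the right half-plane. The Paley--Wiener theorem shows that $w_p\in L^2(\RR)$ vanishes to the left of $-32ph$. Moreover $w_p*q=k_p*f$. Since $t+32p(t)h\le T$ for $t\le S'$,
$$
f_n^\circ(t)-\cA f(t)=\big(w_{p(t)}*(Y-q\II_{[0,T]})\big)(t).
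$$
By \eqref{flat}, $\widehat k_p(\omega)\le\min(1,(4h|\omega|)^{-2p})$. Together with \eqref{allfreq} and \eqref{inband}, this gives
$$
|\widehat w_{p_1}(\omega)|^2\le\frac{C\Gamma}{(1+h|\omega|)^2},\qquad|\widehat w_{p_0}(\omega)|^2\le\frac{C\Gamma e^{4\nu}}{(1+h|\omega|)^2}.
$$

Lemma \ref{lem:noise}(b) bounds the variance of $(w_{p_1}*Y)(t)$ by $C\Gamma(\Delta/h)^\alpha$. The discretization error satisfies $\|\EE Y-q\|_{[0,T]}\le\Delta\|q'\|\le C\Delta$, because $|\omega\widehat g\,\widehat u_n|\le C$. So the points with $p(t)=p_1$ contribute at most
\be \label{contrib}
C\Gamma\big[S(\Delta/h)^\alpha+\Delta^2\big]\le C\Gamma S(\Delta/h)^\alpha=\frac{200\,C\delta}{h^{2r+1+\alpha}E(h)} .
\ee

The points of $[0,S']$ with $p(t)=p_0$ form an interval of length at most $96\nu h$. This interval is empty unless $\tau<96\nu h\le(\tau+h\log N)/2$, where $N=S/h$. In that case $\tau\le h\log N$, so $\nu\le(\log N)/100$ and $\nu e^{4\nu}\le N$. These points therefore contribute at most
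$$
C\Gamma e^{4\nu}\big[\nu h(\Delta/h)^\alpha+\Delta^2\big]\le C\Gamma S\big[(\Delta/h)^\alpha+\Delta^2/h\big].
$$
As $\Delta\le h\le1$, this is again of the order \eqref{contrib}. $\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{th:up}.} Comparing $\bar f_n$ with the true $f$ in \eqref{est} gives
$$
\|\cA(\bar f_n-f)\|^2_{[0,S']}+h^{2m}\|\bar f_n-f\|_m^2\le C\big(\|f_n^\circ-\cA f\|^2_{[0,S']}+A^2h^{2m}\big).
$$
By Lemmas \ref{lem:stab} and \ref{lem:pilot} and equation \eqref{hn}, the maximal risk of $\bar f_n$ is at most $Ch_n^{2m}$. With Theorem \ref{th:low}, this proves \eqref{rate}.

If $\delta\le n^{-c}$, then $h_n$ is polynomially small, while $S/h_n\le T/\Delta=n$. Hence $\log(S/h_n)\asymp\log n$ and $E(h_n)\asymp\max\{\min(\tau,1),h_n\log n\}$. Solving \eqref{hn} gives \eqref{main}.

Finally, let $u(t)=e^{-t}$ and $h=\delta^{1/(2m+2r+2+\alpha)}$. Then $|\tilde g\tilde u(s)|^{-2}\le Ch^{-2r-2}(1+h|s|)^{2r+2}$ for $\re s\ge0$. The upper bound in \eqref{bolus} follows from the argument above, with $p(t)\equiv p_0$ and $\Gamma=h^{-2r-2}$.

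For the lower bound, note that $(1+h|\omega|)|\widehat g(\omega)\widehat u(\omega)\widehat\phi(h\omega)|\le Ch^{r+1}$, since $J\ge r+1$. So \eqref{info} holds with $K_v$ replaced by the identity, and now $\lambda=CN$. With the same replacement, Step 1 of the proof of Lemma \ref{lem:core} gives $\|\cL\|^2_{\HS}\ge cN$. The proof of Theorem \ref{th:low} then yields $R_n(u)\ge ch^{2m}$. $\Box$

\begin{thebibliography}{99}

\bibitem{apr} Abramovich, F., Pensky, M., Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. {\it Electron. J. Stat.} {\bf 7}, 1094--1128.

\bibitem{as} Abramowitz, M., Stegun, I.A. (1964). {\it Handbook of Mathematical Functions.} National Bureau of Standards, Washington.

\bibitem{atyw} Ajjanagadde, G., Thrampoulidis, C., Yedidia, A., Wornell, G. (2019). Near-optimal coded apertures for imaging via Nazarov's theorem. {\it Proc. IEEE ICASSP.}

\bibitem{ben} Benhaddou, R. (2017). Laplace deconvolution in the presence of indirect long-memory data. arXiv:1706.08648.

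\bibitem{bode} Bode, H.W. (1945). {\it Network Analysis and Feedback Amplifier Design.} Van Nostrand, New York.

\bibitem{ccpr} Comte, F., Cuenod, C.-A., Pensky, M., Rozenholc, Y. (2017). Laplace deconvolution on the basis of time domain data and its application to dynamic contrast enhanced imaging. {\it J. R. Stat. Soc. Ser. B} {\bf 79}, 69--94.

\bibitem{dey} Dey, A.K., Martin, C.F., Ruymgaart, F.H. (1998). Input recovery from noisy output data, using regularized inversion of the Laplace transform. {\it IEEE Trans. Inform. Theory} {\bf 44}, 1125--1130.

\bibitem{dun} Duncan, T.E. (1970). On the calculation of mutual information. {\it SIAM J. Appl. Math.} {\bf 19}, 215--220.

\bibitem{fan} Fan, K. (1953). Minimax theorems. {\it Proc. Nat. Acad. Sci. USA} {\bf 39}, 42--47.

\bibitem{gol} Goldenshluger, A. (1998). Nonparametric estimation of transfer functions: rates of convergence and adaptation. {\it IEEE Trans. Inform. Theory} {\bf 44}, 644--658.

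\bibitem{her} Herrmann, O. (1971). On the approximation problem in nonrecursive digital filter design. {\it IEEE Trans. Circuit Theory} {\bf 18}, 411--413.

\bibitem{hmw} Hunt, R., Muckenhoupt, B., Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. {\it Trans. Amer. Math. Soc.} {\bf 176}, 227--251.

\bibitem{jn} Juditsky, A., Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. {\it Ann. Statist.} {\bf 46}, 1603--1629.

\bibitem{kla} Klauder, J.R., Price, A.C., Darlington, S., Albersheim, W.J. (1960). The theory and design of chirp radars. {\it Bell System Tech. J.} {\bf 39}, 745--808.

\bibitem{lev} Levin, M.J. (1960). Optimum estimation of impulse response in the presence of noise. {\it IRE Trans. Circuit Theory} {\bf 7}, 50--56.

\bibitem{meh} Mehra, R.K. (1974). Optimal input signals for parameter estimation in dynamic systems: survey and new results. {\it IEEE Trans. Automat. Control} {\bf 19}, 753--768.

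\bibitem{tu} Tu, S., Boczar, R., Packard, A., Recht, B. (2017). Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791.

\bibitem{var} Vareschi, T. (2015). Noisy Laplace deconvolution with error in the operator. {\it J. Statist. Plann. Inference} {\bf 157--158}, 16--35.

\bibitem{wan} Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. {\it J. Statist. Plann. Inference} {\bf 64}, 45--55.

\bibitem{wis} Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. {\it J. Statist. Plann. Inference} {\bf 143}, 867--881.

\end{thebibliography}
\end{document}
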